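\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\pf}{\noindent{\bf Proof:} }
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\artanh}{artanh}
\begin{document}

\begin{center}
{\large {\bf Sharp bounds and limit laws for the condition number\\ of random Jacobi projection matrices.}}\\
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}--- Let $A_N$ be the Gram matrix of the first $N+1$ normalized Jacobi polynomials at $n$ independent Beta distributed points, with parameters $\alpha\geq\beta\geq-\frac12$ and $\alpha>-\frac12$. Its condition number governs the stability of least squares regression, and the sample size needed to keep it bounded is known to be $N^{2\alpha+2}$ up to lower order factors. We first determine the upper quantiles of $\log\kappa_2(A_N)$ up to constants, for all $n$ beyond a fixed multiple of $N$. We then find the limit law of $\kappa_2(A_N)$ in each of its three regimes. Above the critical size $N^{2\alpha+2}$, the law is given by the spectral width of a Gaussian operator built from Bessel functions. At the critical size, it is that of the condition number of a Poisson operator, which is finite however small the ratio $n/N^{2\alpha+2}$ is. In the whole range $N\ll n\ll N^{2\alpha+2}$, the variable $\log\kappa_2(A_N)$ is asymptotically Gaussian if $\alpha\neq\beta$, and a maximum of two independent Gaussians if $\alpha=\beta$. We compute the centering and the variance.

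\section{Introduction}

We study the stability of least squares in the regression model
\begin{equation}\label{model}
Y_i=f(X_i)+\varepsilon_i,\quad 1\leq i\leq n.
\end{equation}
The $X_i$ are i.i.d. on $I=[-1,1]$ with law $d\rho\propto(1-x)^\alpha(1+x)^\beta dx$. The $\varepsilon_i$ are i.i.d., centered, of variance $\sigma^2$ and independent of the $X_i$. Let $p_k$ be the Jacobi polynomials, normalized in $L^2(\rho)$, and let $\phi=(p_0,\ldots,p_N)'$. The least squares estimator $\widehat f_{n,N}$ of degree $N$ is obtained by inverting
$$A_N=\frac1n\sum_{i=1}^n\phi(X_i)\phi(X_i)',$$
and we are interested in $\kappa_2(A_N)=\lambda_{\max}(A_N)/\lambda_{\min}(A_N)$. We take $\alpha,\beta\geq-\frac12$ and, by symmetry, $\alpha\geq\beta$.\\

Ben Saber and Karoui \cite[Theorem 3]{BK} showed that, with probability at least $(1-\delta)^2$,
$$\kappa_2(A_N)\leq\frac{1.72+\eta}{0.63-\eta},\qquad \eta=m_{\alpha,\beta}^2(N+1)^{2\alpha+2}\Big(\frac{\log(N+1)}n+\sqrt{\frac2n\log\frac2\delta}\Big),$$
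where $m_{\alpha,\beta}$ is an explicit constant. This is informative for $n\gtrsim N^{4\alpha+4}$. The matrix Chernoff argument of Cohen, Davenport and Leviatan \cite{CDL} needs only $n/\log n\gtrsim N^{2\alpha+2}$; see also \cite{MNST} and the survey \cite{Adcock}. In the other direction, let $\alpha>-\frac12$ and $n\asymp N^s$ with $s<2\alpha+2$. Xu and Zhang \cite{XZ} proved that, for every $\epsilon>0$ and with high probability, $\log\kappa_2(A_N)\geq n^{-\epsilon}(N^{2\alpha+2}/n)^{1/(2\alpha+1)}$. The corresponding questions for deterministic nodes were studied by Rakhmanov \cite{Rak96,Rak07} and by Adcock, Platte and Shadrin \cite{APS}. For random nodes, \cite{CDL} and \cite{XZ} are the strongest results that we have found in the literature. They identify the critical exponent, but they give neither the order of $\log\kappa_2(A_N)$ nor its distribution.\\

We obtain both. Assume from now on that $\alpha>-\frac12$, and put
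\begin{equation}\label{tau}
a=2\alpha+1,\quad b=2\beta+1,\quad w_0=\frac{1}{2^aB(\alpha+1,\beta+1)},\quad \tau=\frac{w_0\,n}{N^{a+1}}.
\end{equation}
Our first result is non-asymptotic. Let $\delta$ be small, $L=\log(3/\delta)$ and $n\geq C_0(N+L)$. Then the quantile of order $1-\delta$ of $\log\kappa_2(A_N)$ lies between two constant multiples of
\begin{equation}\label{Phi}
\Phi(\tau,L)=\begin{cases}\sqrt{L/\tau}&\mbox{ if }\tau\geq L,\\ (L/\tau)^{1/(a+1)}+\tau^{-1/a}&\mbox{ if }\tau<L.\end{cases}
\end{equation}
This removes the logarithm in \cite{CDL} and the loss $n^{-\epsilon}$ in \cite{XZ}, and it gives the correct dependence on $\delta$.\\

Our main results are the following limit laws, valid as $N\to\infty$:
$$\begin{array}{ll}
\sqrt\tau\,\big(\kappa_2(A_N)-1\big)\ \Rightarrow\ \Lambda_+-\Lambda_-&\mbox{ if }\tau\to\infty,\\[2mm]
\kappa_2(A_N)\ \Rightarrow\ \dfrac{\sqrt{\tau_*}+\Lambda_+}{\sqrt{\tau_*}+\Lambda_-}&\mbox{ if }\tau\to\tau_*\in(0,\infty),\\[4mm]
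\dfrac{\log\kappa_2(A_N)-M_{n,N}}{\sqrt{v_aR}}\ \Rightarrow\ Z_1\ \mbox{ or }\ \max(Z_1,Z_2)&\mbox{ if }\tau\to0\mbox{ and }n/N\to\infty.
\end{array}$$
Here $\Lambda_\pm$ are the ends of the spectrum of an explicit random compact operator, which is Gaussian in the first line and Poissonian in the second. In the third line, $Z_1,Z_2$ are independent standard normal variables, the maximum occurs exactly when $\alpha=\beta$, and $M_{n,N}$, $v_a$ and $R\asymp\tau^{-1/a}$ are deterministic. The third law is the hardest. We prove it by showing that $\log\kappa_2(A_N)$ differs by $O(R^{3/7}\log R)$ from the larger of two sums of independent variables.

Two cases are left out. One is the Chebyshev pair $\alpha=\beta=-\frac12$, for which the endpoints of $I$ do not dominate. The other is the range $n=O(N)$, for which we prove no limit law.\\

Section 2 collects the tools that we need. The two-sided bound is proved in section 3, together with an error estimate for $\widehat f_{n,N}$. Section 4 contains the first two limit laws and section 5 the third. In section 6, we work out the constants for symmetric and for uniform sampling.

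\section{Mathematical preliminaries}

Positive constants $c,C,C_0,\ldots$, and those implied by $\asymp$ and $O(\cdot)$, depend only on $\alpha,\beta$. We take $N\geq1$, and we write $\|p\|^2=\int p^2d\rho$ and $\|p\|_n^2=\frac1n\sum_ip(X_i)^2$. The extreme eigenvalues of $A_N$ are the extreme values of $\|p\|_n^2/\|p\|^2$ over $\deg p\leq N$. The choice $p=1$ gives
\begin{equation}\label{one}
\lambda_{\min}(A_N)\leq1\leq\lambda_{\max}(A_N).
\end{equation}
The angles $\Theta_i=\arccos X_i$ have density $w(\theta)=2^aw_0|\sin\frac\theta2|^a|\cos\frac\theta2|^b$ on $[0,\pi]$, so $w(\theta)\sim w_0\theta^a$ at $0$. Let
$$w_N(\theta)=\big(|\sin\tfrac\theta2|+\tfrac1N\big)^a\big(|\cos\tfrac\theta2|+\tfrac1N\big)^b,\qquad K_N=\sum_{k=0}^Np_k^2,\qquad K^*=\max_IK_N.$$
Recall that $K_N(x)=\max_{\deg p\leq N}p(x)^2/\|p\|^2$. The next theorem gathers known estimates, see \cite{Nevai} and \cite[Sections 3, 4 and 7]{MT}.

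\begin{theorem}[Christoffel and Bernstein estimates]\label{thmMT}
We have $K_N(\cos\theta)\asymp N/w_N(\theta)$. Moreover, if $P(\theta)=p(\cos\theta)$ with $\deg p\leq N$, then $\int_0^\pi|P^{(k)}|^2w_N\,d\theta\leq(CN)^{2k}\|p\|^2$ for all $k\geq1$.
\end{theorem}

In particular, $K^*\asymp K_N(1)\asymp N^{a+1}$ and $K_N(\cos\theta)w(\theta)\leq CN$. Since $w_N\geq c\min(\theta,\pi-\theta)^a$, we also get, for $0<\epsilon\leq1$,
\begin{equation}\label{level}
\{K_N>\epsilon K^*\}\subset\big\{\cos\theta:\ N\min(\theta,\pi-\theta)\leq C\epsilon^{-1/a}\big\},\qquad\int_{\{K_N>\epsilon K^*\}}K_N\,d\rho\leq C\epsilon^{-1/a}.
\end{equation}

We use Minsker's inequality \cite{Minsker} in the following form. It is \cite[Theorem 7.7.1]{Tropp}, applied to $\pm S_i$ after raising the top eigenvalue of $M$ to $1$.

\begin{theorem}[Intrinsic matrix Bernstein inequality]\label{thmB}
Let $S_i$ be independent centered symmetric matrices with $\|S_i\|\leq\gamma$ and $\sum_i\E S_i^2\preceq\gamma M$, where $0\preceq M\preceq\mathrm{Id}$. Then, for $t\geq\sqrt\gamma+\gamma/3$,
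$$\Pb\Big(\Big\|\sum_iS_i\Big\|\geq t\Big)\leq8(1+\mathrm{tr}\,M)\exp\Big(-\frac{t^2}{2\gamma(1+t/3)}\Big).$$
\end{theorem}

Finally, we need some classical potential theory, see \cite[Chapter II]{ST}. Let $E=[e_-,e_+]\subset I$ have length $|E|\geq1$, with $e_+<1$. Put $F_+=(e_+,1]$, $F_-=[-1,e_-)$, $F=F_+\cup F_-$ and $r(x)=(x-e_-)(x-e_+)$. Let $d\varpi_E=dx/(\pi\sqrt{|r|})$ be the arcsine law of $E$, and let $\varpi$ be that of $I$. Both give mass at most $C\sqrt{|J|}$ to an interval $J$. Hence
\begin{equation}\label{sing}
N\int\log^+\frac{\epsilon}{N^2|x-y|}\,d(\varpi+\varpi_E)(y)\leq C\sqrt\epsilon,\qquad x\in I,\ \epsilon>0.
\end{equation}
The harmonic measure of $E$ seen from $y\in F$ is the probability measure
$$d\varpi_E^y(x)=k_x(y)\,d\varpi_E(x),\qquad k_x(y)=\frac{\sqrt{r(y)}}{|y-x|}.$$
We write $k_\pm=k_{e_\pm}$, and we set $\varpi_E^y=\delta_y$ for $y\in E$. Let $g(x,y)\geq0$ be the Green function of $\overline{\mathbb C}\setminus E$, extended by $0$ when $x$ or $y$ is in $E$, and let $\xi(x)=g(x,\infty)$. On $F$ we have $\cosh\xi(x)=|2x-e_+-e_-|/|E|$, and
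\begin{equation}\label{green}
g(x,y)=\log\frac{|E|\sinh^2\frac{\xi(x)+\xi(y)}2}{|x-y|}\qquad\mbox{or}\qquad g(x,y)=\log\frac{\cosh\frac{\xi(x)+\xi(y)}2}{\cosh\frac{\xi(x)-\xi(y)}2}\leq\frac{\xi(x)\xi(y)}2,
\end{equation}
according as $x,y\in F$ lie on the same side or on opposite sides of $E$. Also,
\begin{equation}\label{pot}
\int\log|x-s|\,d\varpi_E(s)=\xi(x)+\log\frac{|E|}4,\qquad\int\log|x-s|\,d\varpi_E^y(s)=\log|x-y|+g(x,y)-\xi(y).
\end{equation}
The balayage identity $\int\varpi_E^y\,d\varpi(y)=\varpi_E$ gives
\begin{equation}\label{bal}
\frac{d\varpi}{d\varpi_E}(x)+\int_Fk_x\,d\varpi=1\ \ (e_-<x<e_+),\quad\int_Fk_+\,d\varpi=1,\quad\int_Fg(x,y)\,d\varpi(y)=\xi(x)\ \ (x\in I).
\end{equation}
The second formula is the limit $x\to e_+$ of the first, and the third follows from \eqref{pot}.

\section{Two-sided bounds for the condition number and the regression estimator}

For a Borel set $\Omega\subset I$, let $A^\Omega=\frac1n\sum_i\mathbf 1_\Omega(X_i)\phi(X_i)\phi(X_i)'$. By \eqref{level}, the region where $K_N$ is large has a small effective dimension. This leads to the following proposition.

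\begin{proposition}\label{prop1}
Let $0<\epsilon\leq1$ and $L\geq1$, and assume that $K_N\leq\epsilon K^*$ on $\Omega$. Then, with probability at least $1-e^{-L}$,
$$\|A^\Omega-\E A^\Omega\|\leq C(\sqrt s+s),\qquad s=\frac\epsilon\tau\Big(L+\log\frac1\epsilon\Big).$$
\end{proposition}

\pf For $j\geq0$, let $\Omega_j=\Omega\cap\{2^{-j-1}\epsilon K^*<K_N\leq2^{-j}\epsilon K^*\}$ and $M_j=\E A^{\Omega_j}\preceq\mathrm{Id}$. Put $\gamma_j=2^{-j}\epsilon K^*/n\asymp2^{-j}\epsilon/\tau$. The $n$ centered summands of $A^{\Omega_j}-M_j$ have norm at most $\gamma_j$. Since $(\phi\phi')^2=K_N\phi\phi'$, their variances add up to at most $\gamma_jM_j$. By \eqref{level}, $\mathrm{tr}\,M_j\leq C(2^j/\epsilon)^{1/a}$. So Theorem \ref{thmB} gives, with probability at least $1-e^{-L-j-1}$,
$$\|A^{\Omega_j}-M_j\|\leq C\big(\sqrt{\gamma_jL_j}+\gamma_jL_j\big),\qquad L_j=L+j+\log(1/\epsilon).$$
It remains to sum over $j$.\qed\\

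When $\tau$ is small compared with $L$, this says nothing about $\lambda_{\min}$. The next proposition fills the gap. Its use of high order Bernstein inequalities follows Kovrijkine's proof \cite{Kov} of the Logvinenko--Sereda theorem.

\begin{proposition}\label{prop2}
If $L\geq1$ and $n\geq C_0(N+L)$, then with probability at least $1-e^{-L}$,
$$-\log\lambda_{\min}(A_N)\leq C\big(1+(L/\tau)^{1/(a+1)}+\tau^{-1/a}\big).$$
\end{proposition}

\pf The constant $C_0$ is fixed at the end. Let
$$h_0=\max\big\{1/N,\ (C_0N/n)^{1/a},\ (C_0L/n)^{1/(a+1)}\big\}\leq1,$$
and cut $[0,\pi]$ into intervals $J$ of equal length $h\in[h_0,2h_0]$. It suffices to show that $\lambda_{\min}(A_N)\geq e^{-CNh}$. Let $k=\lceil C_1Nh\rceil$ and $w(J)=\int_Jw$. Cut the middle third of each $J$ into $4k$ equal cells and keep every second one. Each kept cell has probability at least $cw(J)/k$. Call it good if it contains at least half its expected number of angles $\Theta_i$.

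Suppose that each $J$ has $k$ good cells. Let $P(\theta)=p(\cos\theta)$ with $\deg p\leq N$. In each of these cells, pick the sample angle that minimizes $P^2$. The resulting nodes $\theta_1<\cdots<\theta_k$ of $J$ satisfy
$$|\theta_j-\theta_l|\geq\frac{|j-l|h}{12k},\qquad w(J)\sum_jP(\theta_j)^2\leq\frac{Ck}n\sum_{\Theta_i\in J}P(\Theta_i)^2.$$
Their Lagrange polynomials in the variable $\theta$ are therefore bounded on $J$ by $(24k)^{k-1}/(k-1)!\leq C^k$. By Rolle's theorem, the interpolation error is at most $\frac{h^{k-1}}{(k-1)!}\int_J|P^{(k)}|$. Since $Nh\geq1$, we have $w(J)\leq Ch(Nh)^{2a}w_N(\theta)$ for $\theta\in J$. Now bound $\int_JP^2w$ by $w(J)\sup_JP^2$, sum over $J$ and use Theorem \ref{thmMT}. We get
$$\|p\|^2\leq C^k\|p\|_n^2+C(Nh)^{2a}\frac{(CNh)^{2k}}{((k-1)!)^2}\|p\|^2.$$
The last coefficient is at most $Ck^{2a+2}(eC/C_1)^{2k}$. This is below $\frac12$ for a large $C_1$, chosen independently of $C_0$, and the bound on $\lambda_{\min}$ follows.

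If $J$ has fewer than $k$ good cells, then some union of $k$ kept cells contains less than half its expected number of angles. By Chernoff's inequality, this has probability at most $4^ke^{-cnw(J)}$. If $J$ is the $l$-th interval from the nearer end of $[0,\pi]$, then $nw(J)\geq cnh^{a+1}l^a\geq cC_0\max(Nh,L)\,l^a$. For large $C_0$, these probabilities add up to at most $e^{-L}$.\qed\\

We can now state our first result.

\begin{theorem}\label{thm1}
Let $0<\delta<1$, $L=\log(3/\delta)$ and $n\geq C_0(N+L)$, and let $\Phi$ be given by \eqref{Phi}. Then
\begin{equation}\label{upper}
\Pb\big(\log\kappa_2(A_N)\leq C\,\Phi(\tau,L)\big)\geq1-\delta.
\end{equation}
Moreover, there is $\delta_0=\delta_0(\alpha,\beta)>0$ such that, for $\delta\leq\delta_0$,
\begin{equation}\label{lower}
\Pb\big(\log\kappa_2(A_N)\geq c\,\Phi(\tau,L)\big)\geq\delta.
\end{equation}
\end{theorem}

\pf With $\Omega=I$ and $\epsilon=1$, Proposition \ref{prop1} gives $\|A_N-\mathrm{Id}\|\leq C(\sqrt{L/\tau}+L/\tau)$. This proves \eqref{upper} if $L/\tau$ is below a small constant. Otherwise $\Phi\geq c$, the same estimate gives $\log\lambda_{\max}\leq C\Phi$, and Proposition \ref{prop2} gives $-\log\lambda_{\min}\leq C\Phi$.

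For \eqref{lower}, let $\Gamma$ be a large constant. We may assume that $L$ is large, depending on $\Gamma$, and in particular that $\frac14e^{-L/2}\geq\delta$. Let $\mathsf k_m$ be the polynomial of degree $m$ with $\|\mathsf k_m\|=1$ and $\mathsf k_m(1)=\sqrt{K_m(1)}$.

\medskip\noindent{\it The case $L>\Gamma\tau$.} Take $h=c(L/n)^{1/(a+1)}\leq1$ such that $\Pb(\Theta_1\leq h)\leq L/(4n)$. With probability at least $e^{-L/2}$, no angle falls in $[0,h]$. Let $m=\lfloor N/2\rfloor$, and let $p$ be the product of $\mathsf k_{N-m}$ and the Chebyshev polynomial $T_m$ transplanted to $[-1,\cos h]$. Then $\|p\|^2\geq p(1)^2/K_N(1)\geq ce^{cNh}$. Given that $[0,h]$ contains no angle, $\|p\|_n^2$ has mean at most $2$, so it is at most $4$ with conditional probability at least $\frac12$. By \eqref{one}, with probability at least $\frac12e^{-L/2}$,
$$\log\kappa_2(A_N)\geq cNh-C\geq c(L/\tau)^{1/(a+1)},$$
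provided that $\Gamma$ is large.

For the term $\tau^{-1/a}$ we use Theorem \ref{thm3} below, whose proof does not depend on the present theorem. It holds along every sequence with $\tau\to0$ and $n/N\to\infty$. Hence, after enlarging $C_0$, there is $\tau_0>0$ such that $\Pb(\log\kappa_2(A_N)\geq c\tau^{-1/a})\geq\frac12$ whenever $\tau\leq\tau_0$ and $n\geq C_0N$. If $\tau>\tau_0$, then $\tau^{-1/a}\leq C(L/\tau)^{1/(a+1)}$. Taking the larger of the two terms of $\Phi$ gives \eqref{lower}.

\medskip\noindent{\it The case $L\leq\Gamma\tau$.} Here $\Phi\leq C\sqrt{L/\tau}\leq C$. We have $\mathsf k_N^2\leq K^*\leq C\mathsf k_N(1)^2$. By the Markov brothers' inequality, $\mathsf k_N^2\geq cK^*$ on $[1-cN^{-2},1]$, a set of probability at least $c/K^*$. It follows that $\mathrm{Var}\,\mathsf k_N(X_1)^2\asymp K^*$; for bounded $N$, this holds because $\mathsf k_N^2$ is not constant.

The variables $U_i=(\mathsf k_N(X_i)^2-1)/K^*$ are centered and bounded by $1$, and their sum $U$ has variance $V\asymp\tau$. For $0\leq s\leq1$, Taylor's formula gives $\E e^{sU}\geq e^{s^2V/4}$ and $\E e^{2sU}\leq e^{5s^2V}$. Choose $s^2V=c_1L$, with $c_1\leq\frac1{10}$ so small that $s\leq1$. By the Paley--Zygmund inequality, with probability at least $\frac14e^{-L/2}$ we have $sU\geq c_1L/4-\log2\geq c_1L/8$. Then
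$$\kappa_2(A_N)\geq\lambda_{\max}(A_N)\geq1+K^*U/n\geq1+c\sqrt{L/\tau},$$
which proves \eqref{lower}.\qed

\begin{remark}
For $0<\eta\leq1$, we get $\kappa_2(A_N)\leq1+\eta$ with probability at least $1-\delta$ as soon as $n\geq C\eta^{-2}N^{2\alpha+2}\log(3/\delta)$. By \eqref{lower}, the dependence on each of $\eta$, $N$ and $\delta$ is optimal.
\end{remark}

As in \cite{CDL,BK}, a bound on $\kappa_2(A_N)$ yields a bound on the regression error. Let $\pi_N$ be the orthogonal projection of $L^2(\rho)$ onto the polynomials of degree at most $N$.

\begin{corollary}
Let $f\in L^2(\rho)$ in \eqref{model}. Under the hypotheses of \eqref{upper}, with probability at least $1-2\delta$,
$$\|f-\widehat f_{n,N}\|^2\leq\|f-\pi_Nf\|^2+\frac{e^{C\Phi(\tau,L)}}\delta\Big(\frac C\tau\|f-\pi_Nf\|^2+\sigma^2\frac{N+1}n\Big).$$
\end{corollary}

\pf The coefficient vector of $\widehat f_{n,N}-\pi_Nf$ is $A_N^{-1}z$, where $z=\frac1n\sum_i\phi(X_i)(Y_i-\pi_Nf(X_i))$. The summands are centered, so $n\E|z|^2\leq K^*\|f-\pi_Nf\|^2+(N+1)\sigma^2$. We conclude by Markov's inequality and $\|A_N^{-1}\|\leq\kappa_2(A_N)$.\qed

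\section{Poisson and Gaussian operator limits at and above the critical sample size}

Let $\mathcal H=L^2(0,1)$ and $\psi_t(s)=\sqrt s\,t^{-\alpha}J_\alpha(st)$, where $J_\alpha$ is the Bessel function. The map $t\mapsto\psi_t\in\mathcal H$ extends continuously to $[0,\infty)$. For $0<\tau_*<\infty$, let $\mathcal P$ be a Poisson process on $(0,\infty)$ of intensity $\tau_*t^adt$, and let $\mathcal W=\tau_*^{-1/2}(\mathcal P-\E\mathcal P)$. For $\tau_*=\infty$, let $\mathcal W$ be the Gaussian white noise with variance measure $t^adt$. In both cases, define the random Hilbert--Schmidt operator
$$G^T=\int_0^T\psi_t\otimes\psi_t\ \mathcal W(dt).$$

\begin{theorem}\label{thm2}
As $T\to\infty$, $G^T$ converges in probability, in operator norm, to a compact self-adjoint operator $G$. Let $\widetilde G$ be an independent copy of $G$ if $\alpha=\beta$, and let $\widetilde G=0$ if $\alpha>\beta$. Let $\Lambda_+$ and $\Lambda_-$ be the largest and smallest points of the spectrum of $G\oplus\widetilde G$. If $N\to\infty$ and $\tau\to\tau_*\in(0,\infty]$, then
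\begin{equation}\label{joint}
\sqrt\tau\,\big(\lambda_{\max}(A_N)-1,\ \lambda_{\min}(A_N)-1\big)\Rightarrow(\Lambda_+,\Lambda_-).
\end{equation}
If $\tau_*=\infty$, then $\sqrt\tau(\kappa_2(A_N)-1)\Rightarrow\Lambda_+-\Lambda_-$. If $\tau_*<\infty$, then $\sqrt{\tau_*}+\Lambda_->0$ almost surely and
$$\kappa_2(A_N)\Rightarrow\frac{\sqrt{\tau_*}+\Lambda_+}{\sqrt{\tau_*}+\Lambda_-}.$$
Both limit laws have unbounded support.
\end{theorem}

\pf We first place all the matrices in one space. Let $m=\lfloor N/2\rfloor+1$. Define an isometry $V_N:\mathbb R^{N+1}\to\mathcal H\oplus\mathcal H$ by sending the basis vector of index $k$ to
$$\sqrt{m/2}\ \mathbf 1_{[j/m,(j+1)/m)}\cdot\big(1,(-1)^k\big),\qquad j=\lfloor k/2\rfloor.$$
With $v(x)=\sqrt{\tau/n}\,V_N\phi(x)$, we have
$$G_N:=\sqrt\tau\,V_N(A_N-\mathrm{Id})V_N^*=\tau^{-1/2}\sum_{i=1}^n\big(v(X_i)\otimes v(X_i)-\E\,v(X_i)\otimes v(X_i)\big).$$
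The Mehler--Heine formula \cite[Theorem 8.1.1]{Szego} states that $k^{-\alpha}P_k^{(\alpha,\beta)}(\cos(z/k))\to(z/2)^{-\alpha}J_\alpha(z)$ locally uniformly. The constant ratio $p_k/P_k^{(\alpha,\beta)}$ is asymptotic to $\sqrt{2kB(\alpha+1,\beta+1)}$. As $a>0$, we deduce that
$$\sup_{k\leq N,\ t\leq T}\Big|\sqrt{w_0/N^a}\ p_k(\cos(t/N))-\psi_t(k/N)\Big|\to0.$$
Hence $v(\cos(t/N))\to(\psi_t,0)$ in norm, uniformly for $t\leq T$. If $\alpha=\beta$, then $p_k(-x)=(-1)^kp_k(x)$, and so $v(-\cos(t/N))\to(0,\psi_t)$.

Let $G_N^T$ be the centered sum in which we keep only the points with $N\Theta_i\leq T$ and, if $\alpha=\beta$, those with $N(\pi-\Theta_i)\leq T$. Cut $[0,T]$ into finitely many cells. Their probabilities tend to $0$, and their expected counts are asymptotic to $\tau\int_{\rm cell}t^adt$. By the Poisson or the normal limit theorem for multinomial vectors, the centered counts divided by $\sqrt\tau$ converge jointly to the variables $\mathcal W(\mathrm{cell})$, independently at the two ends. Replace $v\otimes v$ on each cell by the value of its limit at one point of the cell. If this changes $v\otimes v$ by at most $\eta$ in Hilbert--Schmidt norm, then the mean square change of $G_N^T$ is at most $CT^{a+1}\eta^2$. The same holds for $G^T$. Refining the cells, we obtain $G_N^T\Rightarrow G^T\oplus\widetilde G^T$, where $\widetilde G^T$ is an independent copy of $G^T$ or $0$.

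On the discarded part of $I$, Theorem \ref{thmMT} gives $K_N\leq CT^{-a}K^*$ for large $N$. When $\alpha>\beta$, we use here that $K_N\leq CN^{b-a}K^*$ on $[-1,0]$. Proposition \ref{prop1} with $L=\log T$ then shows that, for large $T$,
$$\limsup_N\ \Pb\Big(\|G_N-G_N^T\|>C\sqrt{T^{-a}\log T}\Big)\leq1/T.$$
The same bound holds for the contribution of the points with $T<N\Theta_i\leq T'$ and so, letting $N\to\infty$, for $G^{T'}-G^T$. Thus $G^T$ is Cauchy in probability, and $G_N\Rightarrow G\oplus\widetilde G$ in the separable Banach space of compact operators. By \eqref{one}, the ends of the spectrum of $G_N$ are the two variables on the left of \eqref{joint}. This proves \eqref{joint}.

If $\tau_*<\infty$, then $1/\lambda_{\min}(A_N)$ is tight by Proposition \ref{prop2}, so $\sqrt{\tau_*}+\Lambda_->0$ almost surely. The limits of $\kappa_2(A_N)$ follow by continuous mapping. Their supports are unbounded by \eqref{lower}, applied with an arbitrarily small fixed $\delta$.\qed

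\section{Gaussian fluctuations below the critical sample size}

Throughout this section, $\tau\to0$ and $q=N/n\to0$. The abbreviation w.h.p. means with probability tending to one. Let
$$c_a=\int_0^{\pi/2}\sin^a\theta\,d\theta,\qquad R=(2c_a\tau)^{-1/a},\qquad v_a=\frac8{c_a}\int_0^1s^a\arccosh^2(1/s)\,ds.$$
Then $R\to\infty$, possibly very slowly, and $R/N\asymp q^{1/a}\to0$.

We apply the notation of section 2 to an interval $E=[-1+d_-,1-d_+]$ such that
\begin{equation}\label{ends}
\int_Fk_+\,d\rho=q,\qquad\int_Fk_-\,d\rho=q,\qquad d_+\asymp q^{2/a},\qquad d_-\asymp q^{2/b}.
\end{equation}
If $b=0$, we take $d_-=0$ and drop the second equation. If $a=b$, we take $d_-=d_+$. Such an interval exists for small $q$. Indeed, for $d_\pm$ of the stated orders,
$$\int_{F_+}k_+\,d\rho\sim2w_0c_a(2d_+)^{a/2},\qquad\int_{F_-}k_+\,d\rho=O(qd_-),$$
and symmetrically for $k_-$. So the Poincar\'e--Miranda theorem applies, or the intermediate value theorem in the two special cases. We fix one solution. It satisfies
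\begin{equation}\label{sizes}
N\sqrt{2d_+}\sim R,\qquad d_-\leq Cd_+,\qquad n\rho\leq CN\varpi\ \mbox{ on }F,\qquad n\rho(F)\leq CR,
\end{equation}
and $d_-=o(d_+)$ if $a>b$.

\begin{theorem}\label{thm3}
Assume that $n/N\to\infty$ and $n/N^{2\alpha+2}\to0$, and let
$$M_{n,N}=2N\xi(1)-2n\int_Fg(1,y)\,d\rho(y).$$
Then $M_{n,N}\sim\frac{2a}{a+1}R$ and, for independent standard normal variables $Z_1,Z_2$,
$$\frac{\log\kappa_2(A_N)-M_{n,N}}{\sqrt{v_aR}}\ \Rightarrow\ \begin{cases}Z_1&\mbox{ if }\alpha>\beta,\\ \max(Z_1,Z_2)&\mbox{ if }\alpha=\beta.\end{cases}$$
\end{theorem}

The proof occupies the rest of the section. It uses the random function and the random signed measure
$$u(x)=N\xi(x)-\sum_{i=1}^ng(x,X_i),\qquad\nu=N\varpi_E+\sum_{X_i\in F}\big(\delta_{X_i}-\varpi_E^{X_i}\big).$$
The total mass of $\nu$ is $N$, and by \eqref{pot} the difference $u(x)-\int\log|x-y|\,d\nu(y)$ does not depend on $x$. A bar denotes expectation, so $M_{n,N}=2\bar u(1)$. The measure $\bar\nu$ is a constrained equilibrium measure in the sense of Rakhmanov, and the idea of modelling the zeros of an extremal polynomial on such a measure is his \cite{Rak96,Rak07}. Our task is to do this for the random measure $\nu$, with an error $o(\sqrt R)$ that does not involve $N$. We put
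$$u^*=\max(u(1),u(-1)),\qquad D=R^{3/7},\qquad\br x=R+N^2(1-x),\qquad\zeta(t)=t\min(1,t/R)^2.$$

\begin{lemma}\label{lemCLT}
We have $\bar u(1)\sim\frac a{a+1}R$, and $(2u^*-M_{n,N})/\sqrt{v_aR}$ has the limit law stated in Theorem \ref{thm3}.
\end{lemma}

\pf Let $\vartheta=\arccos e_+\sim R/N$, and let $y=\cos(s\vartheta)$ with $0<s<1$. Then $\xi(y)\sim\vartheta\sqrt{1-s^2}$, and \eqref{green} gives $g(1,y)=2\arccosh(1/s)+o(1)$, uniformly in $s$. On $F_-$ we have $g(1,y)=o(1)$. Since $\tau R^{a+1}=R/(2c_a)$, we get, for $k=1,2,3$,
$$n\int g(1,y)^k\,d\rho(y)=\frac R{2c_a}\int_0^1s^a\big(2\arccosh(1/s)\big)^k\,ds+o(R).$$
An integration by parts gives $\int_0^1s^a\arccosh(1/s)\,ds=c_a/(a+1)$. As $N\xi(1)\sim R$, the first claim follows. Moreover $\mathrm{Var}(2u(1))\sim v_aR$, and Lyapunov's condition holds.

If $a>b$, then $u(-1)\leq N\xi(-1)=o(R)$, so $u^*=u(1)$ w.h.p. If $a=b$, then $u(1)$ and $u(-1)$ have the same law, and their covariance is $o(R)$ by the second formula of \eqref{green}. We conclude by the bivariate central limit theorem.\qed\\

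The next lemma measures how strictly the inequalities $0\leq\bar\nu\leq n\rho$ on $E$ and $\bar u\geq0$ on $F$ hold.

\begin{lemma}\label{lemMean}
For every interval $J\subset E$, both $\bar\nu(J)$ and $n\rho(J)-\bar\nu(J)$ are at least $c\,\zeta(N\varpi_E(J))$. Moreover,
$$\bar u(x)\geq c\,\zeta(N\xi(x))\quad(x\in F),\qquad\bar u(1)-\bar u(x)\geq cN^2(1-x)/R\quad(x\in F_+).$$
\end{lemma}

\pf Let $W=d\rho/d\varpi$, a constant multiple of $(1-x)^{a/2}(1+x)^{b/2}$, and define
$$H_0(x)=\int_F\frac{W(y)}{y-x}\,k_+(y)\,d\varpi(y),\qquad H(x)=\int_F\frac{W(x)-W(y)}{y-x}\,k_+(y)\,d\varpi(y).$$
We claim that
\begin{equation}\label{H}
H_0(x)\geq\frac{cq}{1-x}\quad(0\leq x<e_+),\qquad H(x)\geq\frac{cq}{d},\quad d=\max(1-x,d_+)\quad(0\leq x<1).
\end{equation}
The probability measure $k_+\varpi$ on $F$ gives mass $O(d_-)$ to $F_-$. It gives mass at least $c$ to $F_+'=(1-d_+,1-d_+/2)$, where $W\asymp q$. Thus $H_0(x)\geq cq/(1-x)-Cqd_-$, which proves the first bound.

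For the second, note that $-W'(s)\asymp(1-s)^{a/2-1}$ on a fixed neighbourhood of $1$. For $x\geq0$ outside this neighbourhood, $W(x)\geq c$, whereas $W=o(1)$ on $F_+$. In either case, the difference quotient in $H$ is nonnegative for $y\in F_+$ and at least $cd^{a/2-1}$ for $y\in F_+'$. The contribution of $F_-$ is at least $-CW(x)d_-\geq-Cd^{a/2}d_-$. Since $d^{a/2}\geq cq$, this proves \eqref{H}.

For $x\in E$ and $y\in F$, we have $k_+(y)-k_x(y)=k_+(y)\frac{e_+-x}{y-x}$. By \eqref{ends} and \eqref{bal}, on $E$,
$$\frac{d\bar\nu}{d\varpi_E}=n\int_F(k_+-k_x)W\,d\varpi=n(e_+-x)H_0(x),\qquad\frac{d(n\rho-\bar\nu)}{d\varpi_E}=n(e_+-x)H(x).$$
So for $x\geq0$ both densities are at least $cN\min(1,N^2|r(x)|/R^2)$. If $b>0$, the same argument at the other end gives this bound for $x\leq0$, because $d_-\leq Cd_+$. If $b=0$, the first density is decreasing and at most $N$, while $n\,d\rho/d\varpi_E\geq cn$ on $[-1,0]$, so the bound holds there too. Finally, $\sqrt{|r|}\geq c\,\varpi_E(J)$ on a subset of $J$ that carries half of its $\varpi_E$-mass. This proves the first statement.

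Now fix $x_0\in(e_+,1)$. By \eqref{bal} and \eqref{ends},
$$\frac{\bar u(x)}n=\int_F\big(W(x_0)-W(y)\big)\big(g(x,y)-k_+(y)\xi(x)\big)\,d\varpi(y).$$
The first factor vanishes at the singularity $y=x_0$, so we may differentiate under the integral at $x=x_0$. From \eqref{green}, $\xi'=r^{-1/2}$ and $\partial_xg(x,y)=r(x)^{-1/2}k_+(y)\frac{y-e_+}{y-x}$. Hence, on $(e_+,1)$,
$$\bar u'(x)=n\sqrt{\frac{x-e_+}{x-e_-}}\ H(x)\geq\frac{cN\sqrt{x-e_+}}{d_+}.$$
Since $\bar u(e_+)=0$ and $\xi(x)\asymp\sqrt{x-e_+}$, integrating over $[e_+,x]$ and over $[x,1]$ gives the two bounds on $F_+$. The bound on $F_-$ is obtained in the same way.\qed\\

These margins are large enough to absorb the fluctuations of the sample, up to an error $D$. Let $\mathcal N=\sum_i\delta_{X_i}$ and $m=2a+4$.

\begin{lemma}\label{lemRand}
The following properties hold w.h.p.
\begin{itemize}
\item[(i)] $N^2|X_i-X_j|\geq\br{X_i}^{-m}$ for all $i\neq j$, $N^2(1-X_i)\geq R^{-m}$ for all $i$, $\sum_i\br{X_i}^{-m}\leq1$, and $|\nu|\leq RN\varpi_E$ on $E$.
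\item[(ii)] $-D\leq\nu(J)\leq\mathcal N(J)+D$ for every interval $J\subset E$. For the interval $J_0\subset E$ with right end $e_+$ and $N\varpi_E(J_0)=R$, we have $cR\leq\nu(J_0)\leq\mathcal N(J_0)-cR$.
\item[(iii)] $N\xi(X_i)-\sum_{j\neq i}g(X_i,X_j)\geq-D$ for every $X_i\in F$.
\item[(iv)] $\sup_Iu\leq u^*+D$.
\end{itemize}
\end{lemma}

\pf (i) For $\epsilon\leq1$ and $z\geq1$, the form of $W$ and $\tau\leq1$ give
\begin{equation}\label{small}
n\rho\{y:N^2|x-y|\leq\epsilon\}\leq C\br x^{a/2}\sqrt\epsilon,\qquad n\rho\{y:\br y\leq z\}\leq Cz^{(a+1)/2}.
\end{equation}
Since $\br x\geq R$, it follows that $n\int\br x^{(a-m)/2}d\rho\to0$. The first three claims follow by taking expectations. On $E$, we have $d|\nu|/d\varpi_E\leq N+\sum_{X_i\in F_+}k_+(X_i)+\sum_{X_i\in F_-}k_-(X_i)$. The right side has mean at most $3N$ by \eqref{ends}, and Markov's inequality gives the last claim.

\medskip
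(ii) By treating $t\leq R^{5/6}$ and $t>R^{5/6}$ separately, we see that for any fixed $c,C$ and all large $R$,
\begin{equation}\label{star}
C\sqrt{1+t}\,\log^2R\leq c\,\zeta(t)+D/4,\qquad t\geq0.
\end{equation}
Let $\mu_1=\sum_{X_i\in F}\delta_{X_i}$ and $\mu_2=\sum_{X_i\in F}\varpi_E^{X_i}$. Their means have total mass $O(R)$. They satisfy $\bar\mu_1\leq CN\varpi$ by \eqref{sizes} and $\bar\mu_2\leq N\varpi_E$ by Lemma \ref{lemMean}. Cut $I$ into $O(R)$ intervals of $\bar\mu_l$-mass at most $1$, and apply Bernstein's inequality to the $O(R^2)$ unions of consecutive ones. By monotonicity, w.h.p.,
\begin{equation}\label{disc}
|\mu_l(J)-\bar\mu_l(J)|\leq C\sqrt{1+\bar\mu_l(J)}\,\log R\qquad\mbox{for all intervals }J\mbox{ and }l=1,2.
\end{equation}
With Lemma \ref{lemMean} and \eqref{star}, this gives $\nu(J)\geq-D$ for $J\subset E$.

For the other inequality, write $\mathcal N(J)-\nu(J)=\sum_{i=1}^n\varpi_E^{X_i}(J)-t$, where $t=N\varpi_E(J)$. The sum has independent terms in $[0,1]$, and its mean is $t+s$ with $s\geq c\zeta(t)$. By Chernoff's inequality and \eqref{star}, with probability at least $1-R^{-5}$,
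\begin{equation}\label{cell}
\mathcal N(J)-\nu(J)\geq s-C\sqrt{(t+s)\log R}\geq-D/4.
\end{equation}
Cut $E$ into $N$ cells of $\varpi_E$-mass $1/N$. Call a cell inner if its rank $l$, counted from the nearer end, exceeds $R^2$, and outer otherwise. Then \eqref{cell} holds w.h.p. for all the $O(R^4)$ intervals made of outer cells. On an inner cell, $|r(x)|\asymp1-x^2\geq c(l/N)^2$, so its expected number of sample points is at least $c(n/N)(l/N)^a\geq cl^{a/2}$. Hence w.h.p. every inner cell contains a sample point, and so has nonnegative $(\mathcal N-\nu)$-mass. Discarding the two incomplete cells of an arbitrary interval costs at most $2$. What remains consists of inner cells and at most two runs of outer cells. Thus $\mathcal N(J)-\nu(J)\geq-D/2-2\geq-D$. The claim on $J_0$ follows from Lemma \ref{lemMean} and Chebyshev's inequality.

\medskip
(iii) Condition on $X_i=x\in F$ and let $t=N\xi(x)$. By \eqref{green}, the set $\{y:g(x,y)>6\log R\}$ lies in a subinterval of $F$ of length at most $Cd_+R^{-6}$. By \eqref{sizes}, it contains another sample point with probability $O(R^{-2})$. The sum $\sum_{j\neq i}\min(g(x,X_j),6\log R)$ has mean at most $t-\bar u(x)\leq t-c\zeta(t)$. By Bernstein's inequality, it exceeds its mean by more than $C\sqrt{1+t}\log^2R$ with probability $O(R^{-2})$. By \eqref{star}, the expected number of points that violate (iii) is therefore $O(n\rho(F)R^{-2})=O(1/R)$.

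\medskip
(iv) Let $x\in F_+$ and $z=N^2(1-x)\leq CR^2$. In the variable $s=N^2(1-y)$, we have $u(x)-u(1)=\int\log(|s-z|/s)\,d\nu$, and likewise for $\bar u$ and $\bar\nu$. Replace the integrand by
$$\ell(s)=\log\frac{\max(|s-z|,R^{-m})}{\max(s,R^{-m})}.$$
By (i), this can only increase the contribution of the atoms of $\nu$. By (i) and \eqref{sing}, it changes the rest of the $\nu$-integral, and the $\bar\nu$-integral, by $O(1)$. The measure $\nu-\bar\nu$ has total mass $0$. By \eqref{disc}, its distribution function in the variable $s$ is bounded by $C(1+s^{1/4})\log R$. The variation of $\ell$ on $[0,2z+2]$ is $O(\log R)$, and $|\ell'(s)|\leq2z/s^2$ beyond. An integration by parts and Lemma \ref{lemMean} give
$$u(x)-u(1)\leq-cz/R+C(1+z^{1/4})\log^2R\leq CR^{1/3}\log^3R\leq D.$$
If $a=b$, the set $F_-$ is handled by symmetry. If $a>b$, then $u\leq N\xi(-1)=o(R)$ on $F_-$. Finally $u=0$ on $E$, and $u^*\geq cR$ w.h.p. by Lemma \ref{lemCLT}.\qed\\

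Next we round $\nu$ to a subset of the sample. For a polynomial $P$ with simple zeros, let $P^\sharp(x)=|P(x)|$ if $P(x)\neq0$, and $P^\sharp(x)=N^{-2}|P'(x)|$ otherwise.

\begin{lemma}\label{lemQ}
On the event of Lemma \ref{lemRand}, there is a polynomial $Q$ whose zeros are simple and form a subset $S$ of the sample, with the following properties. The set $S$ contains every $X_i\in F$, and $|\#(S\cap J)-\nu(J)|\leq D+1$ for every interval $J\subset E$. In particular, $|\deg Q-N|\leq D+1$. Moreover, for a constant $C_1\geq1$,
\begin{gather}
|Q(x)|\leq e^{u^*}\br x^{C_1D}\quad(x\in I),\qquad|Q(1)|\geq e^{u(1)}R^{-C_1D},\label{Q1}\\
Q^\sharp(X_i)\geq\br{X_i}^{-C_1D}\quad(1\leq i\leq n),\qquad Q^\sharp(X_i)\leq\br{X_i}^{C_1D}\quad(X_i\in E).\label{Q2}
\end{gather}
\end{lemma}

\pf For $x\in E$, let $\Psi(x)=\nu([e_-,x])$ and
$$\widetilde\Psi(x)=\inf_{y\in E}\big\{\Psi(y)+\mathcal N((y,x])\big\},$$
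where $(y,x]$ is empty for $y\geq x$. By (ii), $\Psi-D\leq\widetilde\Psi\leq\Psi$. Also $0\leq\widetilde\Psi(x')-\widetilde\Psi(x)\leq\mathcal N((x,x'])$ for $x<x'$. So $\lfloor\widetilde\Psi\rfloor$ is a step function with unit jumps, all located at sample points. Let $S$ consist of these jump points and of the $X_i\in F$. Then $\Delta=\sum_{s\in S}\delta_s-\nu$ is carried by $E$, and $|\Delta(J)|\leq D+1$ for every interval $J$.

Normalize the polynomial $Q$ with zero set $S$ so that
$$\log|Q(x)|=u(x)+\int\log\frac{N^2|x-y|}{\br y}\,d\Delta(y).$$
Consider the function $y\mapsto\log\big(\max(N^2|x-y|,\br x^{-m})/\br y\big)$. Where $\br y\geq2\br x$, it equals $\log(1-\br x/\br y)$, which is monotone and bounded. Elsewhere, its supremum norm and its variation are $O(\log\br x)$. Its integral against $\Delta$ is therefore $O(D\log\br x)$. By (i) and \eqref{sing}, the truncation changes the integral against $\nu|_E$ by $O(1)$. Hence
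\begin{equation}\label{logQ}
\log|Q(x)|=u(x)-\sum_{s\in S\cap E}\log^+\frac{\br x^{-m}}{N^2|x-s|}+O(D\log\br x).
\end{equation}
With (iv) and (i), this gives \eqref{Q1}.

Now let $x\to X_i$ in \eqref{logQ}. By (i), only the term $s=X_i$ of the sum can remain. If $X_i\in E$, then $u=0$ near $X_i$, and both bounds of \eqref{Q2} follow. If $X_i\in F$, then by \eqref{green},
$$e^{-g(x,X_i)}\sim\frac{|x-X_i|}{|E|\sinh^2\xi(X_i)}\geq\frac{cN^2|x-X_i|}{R^2},$$
and (iii) gives the lower bound.\qed\\

Since $R^{3/7}\log R=o(\sqrt R)$, Theorem \ref{thm3} follows from Lemma \ref{lemCLT} and the next proposition.

\begin{proposition}\label{prop3}
W.h.p., $|\log\kappa_2(A_N)-2u^*|\leq CR^{3/7}\log R$.
\end{proposition}

\pf By \eqref{one} and Proposition \ref{prop1}, $1\leq\lambda_{\max}(A_N)\leq R^C$ w.h.p. So only $\lambda_{\min}$ has to be estimated. We work on the event of Lemma \ref{lemRand} and, if $a=b$, on the same event for the reflected sample.

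The factors $\br{X_i}^{\pm C_1D}$ in \eqref{Q2} may be far larger or smaller than any function of $R$. We cancel them by removing or adding a few zeros near $1$. Let $j=\lceil C_1D+m+1\rceil$. By (ii) and Lemma \ref{lemQ}, the interval $J_0$ contains at least $j$ sample points in $S$ and at least $j$ sample points outside $S$. For distinct sample points $z_1,\ldots,z_j\in J_0$, let $\Pi(x)=\prod_lN^2(x-z_l)$. Note that $\br{z_l}\leq CR^2$. For $X_i\neq z_l$ we have $N^2|X_i-z_l|\geq R^{-C}\br{X_i}$. This is immediate if $\br{X_i}\geq2\br{z_l}$, and it follows from (i) otherwise. Consequently,
\begin{equation}\label{Pi}
\Pi^\sharp(X_i)\geq R^{-CD}\br{X_i}^{C_1D+m}\quad(1\leq i\leq n),\qquad|\Pi(x)|\leq\br x^{CD}\quad(x\in I).
\end{equation}

\noindent{\it Upper bound for $\lambda_{\min}$.} Take the $z_l$ in $S$ and let $p=Q/\Pi$, a polynomial of degree at most $N$. It vanishes at every $X_i\in F$. By \eqref{Q2} and \eqref{Pi}, $|p(X_i)|\leq R^{CD}\br{X_i}^{-m}$ at every $X_i\in E$. So $n\|p\|_n^2\leq R^{CD}$ by (i). On the other hand, $\|p\|^2\geq p(1)^2/K_N(1)$ and $|p(1)|\geq e^{u(1)}R^{-CD}$. Since $n/K_N(1)\asymp R^{-a}$, we get
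$$\lambda_{\min}(A_N)\leq e^{-2u(1)}R^{CD}.$$
We may replace $u(1)$ by $u^*$: by reflection if $a=b$, and because $u^*=u(1)$ w.h.p. if $a>b$.

\medskip\noindent{\it Lower bound for $\lambda_{\min}$.} Let $U=\{K_N>n/R\}$. Apply Proposition \ref{prop1} to $I\setminus U$, with $\epsilon=n/(RK^*)\asymp R^{-a-1}$ and $L=\log R$, so that $s=O(R^{-1}\log R)$. W.h.p., every $p$ of degree at most $N$ satisfies
\begin{equation}\label{bulk}
\int_{I\setminus U}p^2\,d\rho\leq\|p\|_n^2+\tfrac14\|p\|^2.
\end{equation}
Let $U_+=\{x\in I:\br x\leq R^{C_2}\}$, with $C_2$ large. By \eqref{level}, $U\subset U_+\cup(-U_+)$. If $a>b$, we even have $U\subset U_+$. Indeed, if $U$ meets $[-1,0]$, then $N^{b+1}\geq cn/R$. Thus $N^{a-b}\leq CR^{a+1}$, and $U_+=I$ for large $C_2$.

Let $U'$ be the set of $x\in U_+$ such that $N^2|x-X_i|\leq R^{-C_3}$ for some $i$. We have $\int_{U_+}K_Nd\rho\leq CR^{C_2/2}$. So by \eqref{small}, $\E\int_{U'}K_Nd\rho\to0$ if $C_3$ is large. Hence w.h.p. $\int_{U'}p^2d\rho\leq\frac18\|p\|^2$ for all $p$ of degree at most $N$.

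Now take the $z_l$ outside $S$. The polynomial $\widetilde Q=Q\Pi$ has at least $N+1$ zeros, all simple and all sample points. By \eqref{Q2} and \eqref{Pi}, $\widetilde Q^\sharp(s)\geq R^{-CD}\br s^m$ at each zero $s$. For $x\in U_+\setminus U'$, Lagrange's formula, \eqref{Q1} and (i) give
$$|p(x)|\leq\sum_{\widetilde Q(s)=0}\frac{|p(s)|\,|\widetilde Q(x)|}{N^2|x-s|\,\widetilde Q^\sharp(s)}\leq e^{u^*}R^{CD}\max_i|p(X_i)|\leq e^{u^*}R^{CD}\sqrt n\,\|p\|_n.$$
Since $n\rho(U_+)\leq R^C$ by \eqref{small}, we obtain
$$\int_{U_+}p^2\,d\rho\leq e^{2u^*}R^{CD}\|p\|_n^2+\tfrac18\|p\|^2.$$
If $a=b$, the same bound holds on $-U_+$. Adding \eqref{bulk}, we conclude that $\lambda_{\min}(A_N)\geq e^{-2u^*}R^{-CD}$.\qed

\section{Examples}

\noindent{\bf Example 1:} {\it Symmetric Beta sampling.} Let $\alpha=\beta$. Then $\rho$ is the law of the first coordinate of a point of the unit disc with density proportional to $(1-|z|^2)^{a/2-1}$. Conditioning on $|z|$, we get
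$$\rho=\int_0^1\varpi_{E_s}\,ds,\qquad E_s=\Big[-\sqrt{1-s^{2/a}},\ \sqrt{1-s^{2/a}}\Big].$$
Let $E=E_t$. For $s<t$, the balayage of $\varpi_{E_s}$ onto $E$ is $\varpi_E$. As in \eqref{bal}, this gives
$$\int_Fk_\pm\,d\varpi_{E_s}=1,\qquad\int_Fg(1,y)\,d\varpi_{E_s}(y)=\xi(1)-\artanh(s^{1/a}),$$
where $\artanh(s^{1/a})$ is the value at $1$ of the Green function of $E_s$ with pole at infinity. For $s\geq t$, both integrals vanish. So \eqref{ends} means that $t=q$, and the centering in Theorem \ref{thm3} is
$$M_{n,N}=2n\int_0^{N/n}\artanh\big(s^{1/(2\alpha+1)}\big)\,ds.$$

\noindent{\bf Example 2:} {\it Uniform sampling.} For $\alpha=\beta=0$, we have $a=1$, $\tau=n/(2N^2)$ and $R=N^2/n$. In the range of Theorem \ref{thm1}, the quantile of order $1-\delta$ of $\log\kappa_2(A_N)$ is comparable to
$$N\sqrt{\frac{\log(1/\delta)}n}+\frac{N^2}n.$$
The substitution $s=1/\cosh t$ gives $v_1=8\int_0^\infty t\cosh^{-2}t\,dt=8\log2$. Hence, for $N\ll n\ll N^2$,
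$$\frac{\log\kappa_2(A_N)-(n+N)\log\big(1+\frac Nn\big)-(n-N)\log\big(1-\frac Nn\big)}{N\sqrt{(8\log2)/n}}\ \Rightarrow\ \max(Z_1,Z_2).$$

\begin{thebibliography}{99}
\bibitem{Adcock} B. Adcock, Optimal sampling for least-squares approximation, arXiv:2409.02342.
\bibitem{APS} B. Adcock, R. Platte and A. Shadrin, Optimal sampling rates for approximating analytic functions from pointwise samples, {\it IMA J. Numer. Anal.} 39 (2019); arXiv:1610.04769.
\bibitem{BK} A. Ben Saber and A. Karoui, Random matrices based schemes for stable and robust nonparametric and functional regression estimators, arXiv:2012.05450.
\bibitem{CDL} A. Cohen, M. A. Davenport and D. Leviatan, On the stability and accuracy of least squares approximations, {\it Found. Comput. Math.} 13 (2013), 819--834; arXiv:1111.4422.
\bibitem{Kov} O. Kovrijkine, Some results related to the Logvinenko--Sereda theorem, {\it Proc. Amer. Math. Soc.} 129 (2001), 3037--3047.
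\bibitem{MT} G. Mastroianni and V. Totik, Weighted polynomial inequalities with doubling and $A_\infty$ weights, {\it Constr. Approx.} 16 (2000), 37--71.
\bibitem{MNST} G. Migliorati, F. Nobile, E. von Schwerin and R. Tempone, Analysis of discrete $L^2$ projection on polynomial spaces with random evaluations, {\it Found. Comput. Math.} 14 (2014), 419--456.
\bibitem{Minsker} S. Minsker, On some extensions of Bernstein's inequality for self-adjoint operators, {\it Statist. Probab. Lett.} 127 (2017), 111--119.
\bibitem{Nevai} P. Nevai, {\it Orthogonal Polynomials}, Mem. Amer. Math. Soc. 213, 1979.
\bibitem{Rak96} E. A. Rakhmanov, Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable, {\it Sb. Math.} 187 (1996), 1213--1228.
\bibitem{Rak07} E. A. Rakhmanov, Bounds for polynomials with a unit discrete norm, {\it Ann. of Math.} 165 (2007), 55--88.
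\bibitem{ST} E. B. Saff and V. Totik, {\it Logarithmic Potentials with External Fields}, Springer, 1997.
\bibitem{Szego} G. Szeg\H{o}, {\it Orthogonal Polynomials}, 4th ed., Amer. Math. Soc., 1975.
\bibitem{Tropp} J. A. Tropp, An introduction to matrix concentration inequalities, {\it Found. Trends Mach. Learn.} 8 (2015), 1--230.
\bibitem{XZ} Z. Xu and X. Zhang, Stability of least squares approximation under random sampling, arXiv:2407.10221.
\end{thebibliography}

\end{document}
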